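# On the Support of the Maximum Likelihood Mixing Distribution in Log-Concave Discrete Exponential Family Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonparametric maximum likelihood estimator of a mixing distribution $G$ for the family $f(x\mid\theta)\propto q(x)\theta^x$, $x=0,1,\ldots,$ where $q$ is positive and log-concave and $q(x)/q(x+1)$ grows at most polynomially. Let $k_n(G)$ be the fewest components needed to approximate the true mixture within Hellinger distance $n^{-1/2}$. If the hazard rate of the observations is bounded away from zero, as it is for every compactly supported $G$, then the estimator has $\hat k_n=k_n(G)+O_P(\sqrt{\log n}\,\log\log n)$ support points. If $G$ also has a nonzero absolutely continuous part, then $\hat k_n$, $k_n(G)$, the log-likelihood ratio and $2n$ times the squared Hellinger loss are asymptotically equivalent. For Poisson mixtures whose mixing density satisfies $\log g(\theta)\sim-\lambda\theta$, we show that $\hat k_n/\log n\to1/(4\operatorname{arsinh}\sqrt\lambda)$ in probability and that the rescaled support points follow the Marchenko–Pastur law. Limits are also found for mixing densities that are positive on a compact interval and vanish elsewhere.

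*Key words and phrases.* Mixing distribution, nonparametric maximum likelihood, self-regularization, total positivity, Marchenko–Pastur law.

## 1. Introduction

Consider independent counts $X_1,\ldots,X_n$ with the mixture density

$$f(x)=f(x;G)=\int f(x\mid\theta)\,dG(\theta),\tag{1}$$

where $G$ is unknown and the components belong to a known discrete exponential family

$$f(x\mid\theta)=q(x)\theta^x/A(\theta),\qquad x=0,1,\ldots,\quad 0\le\theta<R.\tag{2}$$

Here $A(\theta)=\sum_xq(x)\theta^x$ has radius of convergence $R\le\infty$. We assume throughout that $q>0$ and that, for some $B_0$ and $\beta$,

$$\rho_x=q(x)/q(x+1)\ \text{ is nondecreasing},\qquad \rho_x\le B_0(x+1)^\beta.\tag{3}$$

This covers the Poisson family, the negative binomial families of index at least one, and $q(x)=(x!)^{-\beta}$ for all $\beta\ge0$.

Let $\Theta$ be either $[0,R)$ or $[0,\theta^*]$ with $\theta^*<R$, and suppose $G(\Theta)=1$. The nonparametric maximum likelihood estimator (NPMLE) $\hat G_n$ of Kiefer and Wolfowitz (1956) maximizes $\prod_if(X_i;G')$ over all distributions $G'$ on $\Theta$. Write $\hat f_n=f(\cdot\,;\hat G_n)$, and let $\hat k_n$ be the number of support points of $\hat G_n$.

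Zhang (1995) showed that the minimax rates for smooth mixing distributions in (2) are at best logarithmic. His estimators have a resolution set by the statistician, and he pointed out that the rate of the NPMLE was not known. The NPMLE sets its own resolution, and our purpose is to determine the one it chooses. The benchmark is

$$k_n(G)=\min\{k:\ nH^2(f(\cdot\,;G'),f)\le1\text{ for some distribution }G'\text{ with }k\text{ atoms in }[0,R)\},\tag{4}$$

where $H^2(f_1,f_2)=\sum_x(\sqrt{f_1(x)}-\sqrt{f_2(x)})^2$. This is the number of components that someone who knew $G$ would need in order to reproduce $f$ to within sampling error.

In Section 2 we show that the NPMLE matches this benchmark with leading constant one. Suppose that, for some $B$,

$$P(X\ge x)\le B\,P(X=x)\quad\forall x\ge0,\qquad P(X=1)\ge1/B.\tag{5}$$

Every $G\ne\delta_0$ with compact support in $[0,R)$ satisfies (5), and so does every gamma mixture of Poisson laws. No smoothness is required. Uniformly over such $G$ with a given $B$,

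$$\hat k_n=k_n(G)+O_P\big(\sqrt{\log n}\,\log\log n\big).\tag{6}$$

In Section 3 we prove under (5) that the log-likelihood ratio and $2nH^2(\hat f_n,f)$ both equal $\hat k_n+O_P((\log n)^{3/4}(\log\log n)^2)$. If $G$ has a nonzero absolutely continuous part, the statistic $\hat k_n/(2n)$ therefore estimates the realized loss with ratio tending to one.

Section 4 treats Poisson mixtures with $\log g(\theta)\sim-\lambda\theta$, where $g$ is the mixing density. There $\hat k_n\sim\log n/(4\operatorname{arsinh}\sqrt\lambda)$, and the rescaled support points follow the Marchenko–Pastur law. Section 5 treats mixing densities that are positive on a compact interval and vanish elsewhere.

Simar (1976) and Lindsay (1983a, b) characterized the NPMLE and bounded $\hat k_n$. For Poisson mixtures Simar's bound is $(\max_iX_i+2)/2$. Polyanskiy and Wu (2020) proved $\hat k_n=O_P(\log n)$ for Gaussian and other light-tailed mixtures. They observed that this is the order of the worst-case approximation complexity of the model and called the phenomenon self-regularization. For Gaussian mixtures with bounded means, Han, Shen and Wu (2026) obtained the worst-case order in every dimension, and $O_P(1)$ when $G$ is finitely supported. Han, Martínez León and Qian (2026) discuss open questions on such structural adaptation. Jiang (2026) bounded the support size of a randomly reweighted NPMLE by a multiple of the dimension of an approximating subspace, plus a logarithmic term. Statement (6) differs from these results in being a two-sided comparison with the complexity of the individual $G$, without a multiplicative constant.

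Hellinger rates for count mixtures were obtained by Jana, Polyanskiy and Wu (2022) and Balabdaoui, Besdziek and Wang (2025). Wasserstein rates were obtained by Miao, Kong, Vinayak, Sun and Han (2021) and Han, Miao and Shen (2023). For Gaussian and Poisson mixtures on a compact parameter set, Zhang and Volgushev (2026) showed that the likelihood ratio statistic is tight exactly when $G$ is finitely supported.

Several of our devices have precedents. The use of a squared node polynomial goes back to Chebyshev, Markov and Stieltjes; see Wu and Yang (2020) for its role in mixtures. Combining a net with a small-ball bound is standard in random matrix theory [Odlyzko (1988), Rudelson and Vershynin (2008)]. Ma, Wu and Yang (2025) bound finite mixture approximations by quadrature and moment matrices. Laguerre functions appear in the study of Poisson mixtures in Comte and Genon-Catalot (2015).

We write $L=\log n$ and take $n$ sufficiently large. In Sections 2 and 3, $C$ denotes a constant depending only on $q$ and $B$, unless $G$ is declared fixed. The Euclidean norm is $\|\cdot\|$, and $\Pi_V$ is the orthogonal projection on $V$. Zeros are counted with multiplicity. We also use (1) and $H$ for finite measures. Rescaling such a measure to mass one at most doubles its Hellinger distance from $f$.

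## 2. The number of support points

We work under a condition weaker than (5):

$$P(X\ge x)\le Be^{-x/B}\quad\forall x\ge0,\qquad \min\{f(0),f(1)\}\ge1/B.\tag{7}$$

Put $\nu_x=nf(x)$, $s_n=\sqrt L\log L$ and

$$M=\min\{m: nP(X\ge m-1)\le L^{-4}\},\quad \mathcal R=\{1\le x\le M:\nu_x\ge L^{12}\},\quad b_n=M+1-|\mathcal R|.$$

By (7), all $\nu_x$ are positive and $3\le M\le CL$.

**THEOREM 1.** *Suppose (3) and (7) hold. Then, with probability at least $1-C/L$,*

$$k_n(G)-Cs_n\le\hat k_n\le k_n(G)+Cs_n+b_n/2.$$

*If (5) holds, then so does (7), and $b_n\le C\log L$. Consequently (6) holds.*

**REMARK.** Identifiability is not needed. If $k_n(G)=O(s_n)$, as for finitely supported $G$, the theorem gives only an upper bound. We do not claim that the order $s_n$ is best possible.

The idea is to compare two subspaces. The fitted frequencies lie almost in a fixed subspace of dimension about $2k_n(G)$. The likelihood equations determine the projection of the residual on a subspace of dimension about $2\hat k_n$. The second subspace is random, but it can be replaced by a member of a short deterministic list. If it were much larger than the first, the sampling errors would nearly satisfy many fixed linear equations, which is improbable.

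We begin with consequences of (3). The mean of (2) increases continuously from $0$ to $\infty$. (For $R<\infty$, note that $q(x)R^x$ is nondecreasing.) Let $t_m$ be the parameter with mean $m$. By Jensen's inequality, $-\log f(m\mid t_m)$ is at most the entropy of $f(\cdot\mid t_m)$. The geometric law maximizes entropy for a given mean, so

$$f(m\mid t_m)\ge1/\{e(m+1)\}.\tag{8}$$

Under $f(\cdot\mid\theta)$, the law of $X-x$ given $X\ge x$ is stochastically smaller than that of $X$. Hence the hazard rate is at least $f(0\mid\theta)$, which proves (5) for compactly supported $G\neq\delta_0$. Summing $E_\theta(X-x)_+\le P_\theta(X\ge x)E_\theta X$ over $x\ge0$ also gives $\operatorname{Var}_\theta X\le E_\theta X(E_\theta X+1)$.

Set $\tau_0=t_{M-1}$ and $\tau=t_M$. Then

$$\log\frac{\tau}{\tau_0}\ge\frac1{M(M+1)},\qquad \tau\le e(M+1)\rho_M,\qquad \sum_{j\ge0}q(x+j)\tau^j\le e(M+1)q(x)\quad(x\ge M).\tag{9}$$

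The first bound holds because the variance is the derivative of the mean in $\log\theta$. The second follows from (8) and $f(M+1\mid\tau)\le1$. The third follows from (8) and $q(x+j)/q(x)\le q(M+j)/q(M)$.

Define the weights $v_x=q(x)/\sqrt{\nu_x\vee1}$. The moment sequence $\nu_x/q(x)$ is log-convex, so $v_x$ is the minimum of two log-concave sequences and is log-concave. Also $v_x=q(x)$ for $x\ge M$. For $a\in\mathbb R^{M+1}$ and a finite measure $G'$, put

$$\varphi(z)=(v_xz^x)_{x=0}^M,\qquad \Phi_a(z)=\sum_{x=0}^Ma_xv_xz^x,\qquad y(G')=n\int\frac{\varphi}{A}\,dG'=\Big(\frac{nf(x;G')}{\sqrt{\nu_x\vee1}}\Big)_{x=0}^M.$$

For $\nu'\ge0$, the quantities $\delta=|\sqrt{\nu'}-\sqrt{\nu_x}|$ and $\delta'=|\nu'-\nu_x|/\sqrt{\nu_x\vee1}$ satisfy

$$\delta'\le2\delta+\delta^2,\qquad\delta^2\le\delta'+\delta'^2.\tag{10}$$

Let $\pi$ be a monic polynomial of degree $d$ with all zeros in $[0,\infty)$. Let $\Gamma_x\in\mathbb R^d$ list the derivatives of orders $0,\ldots,m-1$ of $v_xz^x$ at each zero of multiplicity $m$, with the zeros in increasing order. For $x_1<\cdots<x_d$, the determinant of $\Gamma_{x_1},\ldots,\Gamma_{x_d}$ is a positive multiple of a Schur polynomial in the zeros. Therefore

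$$\det(\Gamma_{x_1},\ldots,\Gamma_{x_d})\ge0,\quad\text{strictly if }\pi(0)\ne0\text{ or }x_d=d-1.\tag{11}$$

Let $V(\pi)\subset\mathbb R^{M+1}$ be the row space of $(\Gamma_0,\ldots,\Gamma_M)$. Its dimension is $d\wedge(M+1)$, and $a\perp V(\pi)$ if and only if $\pi$ divides $\Phi_a$.

For the random quantities, let $N_x=\#\{i:X_i=x\}$, $\hat\nu_x=n\hat f_n(x)$ and $Z_x=(N_x-\nu_x)/\sqrt{\nu_x}$. Put $Y=y(\hat G_n)-y(G)$. By the gradient characterization of the NPMLE [Lindsay (1983a)], the function

$$F(z)=\sum_{x\ge0}\Big(1-\frac{N_x}{\hat\nu_x}\Big)q(x)z^x=\sum_{x\ge0}\hat a_xv_xz^x\tag{12}$$

is nonnegative on $\Theta$ and vanishes on the support of $\hat G_n$. As vectors, $Z$ and $\hat a$ have coordinates $0,\ldots,M$. Let $\mathcal F$ be the class of real series $\sum_xa_xv_xz^x$ with $|a_x|\le L^5$ for $x\le M$ and $a_x=1$ for $x>M$.

**LEMMA 1.** *The event $\Omega_n=\{\max_iX_i\le M-2,\ \sum_{x\ge0}Z_x^2\le L^2\}$ has probability at least $1-C/L$. On $\Omega_n$ the following hold:*

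(i) *$nH^2(\hat f_n,f)\le4L^2$.*

(ii) *$F\in\mathcal F$, $F$ has at least $\hat d=(2\hat k_n-4)_+$ zeros in $(0,\tau_0]$, and $\hat d\le M$.*

(iii) *For $x\in\mathcal R$, $|Y_x|\le CL$ and $|\hat a_x-(Y_x-Z_x)|\le CL^{-4}$.*

Put $W(r)=\max_{x\le M}v_xr^x$. For $\Phi$ analytic near the disc $|z|\le\tau$, define $\|\Phi\|_W=\sup_{|z|\le\tau}|\Phi(z)|/W(|z|)$.

**LEMMA 2.** (i) *If $\Phi=\sum_{x\ge0}a_xv_xz^x$, then $\max_{x\le M}|a_x|\le CL\|\Phi\|_W$ and $\|\Phi\|_W\le CL\sup_{x\ge0}|a_x|$.*

(ii) *There are at most $C\sqrt L$ open discs $D_i=\{|z-c_i|<r_i\}\subset\{|z|<\tau\}$, with $c_i\ge0$, such that the intervals $I_i=[c_i-r_i/2,c_i+r_i/2]$ cover $[0,\tau_0]$ and, for every $i$ and $\Phi$,*

$$\|\Phi\|_W\le L\sup\{|\Phi(z)|/W(|z|):\ |z|\le\tau,\ z\notin D_i\}.\tag{13}$$

Fix $p=\lceil15\log_2L\rceil$ and $\omega(z)=\prod_i(z-c_i)^p$, so that $\deg\omega\le Cs_n$.

**LEMMA 3.** *Let $G_0$ have $k$ atoms, and let $\pi_0$ be the monic polynomial with simple zeros at these atoms. Put $S=V(\omega\pi_0^2)$, so that $\dim S\le2k+Cs_n$. Then every finite positive measure $G'$ on $[0,\tau_0]$ satisfies*

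$$\operatorname{dist}(y(G'),S)\le L^{-5}\|y(G')-y(G_0)\|.$$

**LEMMA 4.** *There is a deterministic list of at most $L^{Cs_n}$ pairs $(V,w)$, each a subspace and a vector of $\mathbb R^{M+1}$, with the following property. If $0\le d\le M$ and $\sum_xa_xv_xz^x\in\mathcal F$ has at least $d$ zeros in $(0,\tau_0]$, then some listed pair satisfies $\dim V=d$ and $\|\Pi_V(a-w)\|\le L^{-4}$, where $a=(a_0,\ldots,a_M)$.*

**LEMMA 5.** *The law of $(N_x)_{x\ge1}$ is at most $C$ times that of independent Poisson variables with means $\nu_x$. If $U$ is a fixed subspace of the coordinate space $\mathbb R^{\mathcal R}$ and $w$ is a fixed vector, then*

$$P\{\|\Pi_U(Z+w)\|\le L^{-2}\}\le CL^{-\dim U}.$$

We prove the theorem first and then the lemmas.

**PROOF OF THEOREM 1.** Let $G^-$ be the restriction of $G$ to $[0,\tau_0]$. By (8), $P_\theta(X\ge M-1)\ge1/(eM)$ for $\theta\ge\tau_0$. Hence

$$\|y(G)-y(G^-)\|\le nG((\tau_0,R))\le CL^{-3}.\tag{14}$$

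*Step 1. The upper bound.* Let $G_0$ attain (4), and let $S$ be the corresponding subspace in Lemma 3. By (10), $\|y(G_0)-y(G)\|\le3$, and $\|Y\|\le CL^2$ on $\Omega_n$. Applying Lemma 3 to $\hat G_n$ and to $G^-$, and using (14), we obtain on $\Omega_n$

$$\operatorname{dist}(Y,S)\le CL^{-3}.\tag{15}$$

By Lemmas 1 and 4, some listed pair $(V,w)$ has $\dim V=\hat d$ and $\|\Pi_V(\hat a-w)\|\le L^{-4}$. Put $V'=V\cap\mathbb R^{\mathcal R}$. Lemma 1(iii) gives

$$\dim V'\ge\hat d-b_n,\qquad\|\Pi_{V'}(Z+w)-\Pi_{V'}Y\|\le CL^{-3}.\tag{16}$$

Thus $U=V'\cap S^\perp$ satisfies $\|\Pi_U(Z+w)\|\le L^{-2}$.

For each listed pair, $U$ is deterministic. Let $C_1$ be a sufficiently large constant. By Lemma 5 and the union bound, the probability that $\|\Pi_U(Z+w)\|\le L^{-2}$ for some pair with $\dim U\ge C_1s_n$ is at most $1/L$. On the rest of $\Omega_n$,

$$2\hat k_n-4-b_n-\dim S\le\dim U<C_1s_n.$$

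This is the upper bound.

*Step 2. The lower bound.* By Lemma 1(i), it suffices to prove a deterministic statement: if a distribution $G_0$ has $k$ atoms and $nH^2(f(\cdot\,;G_0),f)\le4L^2$, then $k_n(G)\le k+Cs_n$.

Let $S$ correspond to this $G_0$, and let $m=\dim S$. We claim that $\{\Phi_a:a\in S\}$ is a Chebyshev space on $[0,\tau_0]$. This is clear if $m=M+1$. Otherwise, suppose that $0\ne a\in S$ and $\Phi_a$ is divisible by a polynomial $\pi_1$ of degree $m$ with nonnegative zeros. Then the matrix of inner products between the defining bases of $S$ and $V(\pi_1)$ is singular. But its determinant is positive by (11) and the Cauchy–Binet formula. This proves the claim.

For an $m$-dimensional Chebyshev space on a compact interval, every finite positive measure has the same integrals as a positive measure with at most $m/2+1$ atoms [Karlin and Studden (1966), Chapter II]. So there is a measure $G_1$ on $[0,\tau_0]$ with at most $k+Cs_n$ atoms and $y(G_1)-y(G^-)\perp S$. By Lemma 3, $\delta=\|y(G_1)-y(G^-)\|$ satisfies

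$$\delta\le L^{-5}\{\delta+2\|y(G^-)-y(G_0)\|\}\le L^{-5}(\delta+CL^2).$$

Hence $\|y(G_1)-y(G)\|\le CL^{-3}$. In particular $nf(M;G_1)\le CL^{-3}$, so (9) gives $n\sum_{x>M}f(x;G_1)\le CL^{-2}$. With (10), this yields $nH^2(f(\cdot\,;G_1),f)\le CL^{-2}$. After normalization, $G_1$ is admissible in (4).

*Step 3. Condition (5).* This condition gives $f(0)\ge1/B$ and $P(X\ge x+j)\le(1-1/B)^jP(X\ge x)$, so (7) holds. If $1\le x\le M$ and $x\notin\mathcal R$, then $nP(X\ge x)\le BL^{12}$, whence $M\le x+C\log L$. Thus $b_n\le C\log L$. $\square$

**PROOF OF LEMMA 1.** The probability bound follows from the definition of $M$, the bound $EZ_x^2\le1$ and Markov's inequality. On $\Omega_n$ we have $N_1>0$, so all $\hat\nu_x$ are positive. Define

$$u_x=\frac{(N_x-\hat\nu_x)(\hat\nu_x-\nu_x)}{\hat\nu_x}=(\sqrt{N_x}-\sqrt{\nu_x})^2-\frac{(\hat\nu_x-\sqrt{N_x\nu_x})^2}{\hat\nu_x}.\tag{17}$$

The last fraction is at least $\{\sqrt{\hat\nu_x}-(N_x\nu_x)^{1/4}\}^2$, and $(N_x\nu_x)^{1/4}$ lies between $\sqrt{N_x}$ and $\sqrt{\nu_x}$. Using also $\sum_xN_x=\sum_x\hat\nu_x$, we obtain

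$$u_x\le2Z_x^2-\tfrac12(\sqrt{\hat\nu_x}-\sqrt{\nu_x})^2,\qquad\sum_xu_x=n\int\frac FA\,dG\ge0.\tag{18}$$

This proves (i). It also shows that the last fraction in (17) is at most $L^2$ for each $x$.

Now $\hat a_x=(1-N_x/\hat\nu_x)\sqrt{\nu_x\vee1}$, with $|\sqrt{\hat\nu_x}-\sqrt{\nu_x}|\le2L$ and $|Z_x|\le L$. If $\nu_x\ge16L^2$, then $|Y_x|\le CL$ and $\hat a_x=(Y_x-Z_x)\nu_x/\hat\nu_x=O(L)$. On $\mathcal R$ we have $\hat\nu_x/\nu_x=1+O(L^{-5})$, which proves (iii).

Suppose $\nu_x<16L^2$. If $N_x=0$, then $|\hat a_x|\le4L$. If $N_x\ge1$, then $\nu_x\ge1/(4L^2)$ and $\sqrt{N_x\nu_x/\hat\nu_x}\le L+\sqrt{\hat\nu_x}\le7L$, so $|\hat a_x|\le CL^4$. Since $\hat a_x=1$ for $x\ge M-1$, we have $F\in\mathcal F$.

Each $f(X_i\mid\theta)$ is strictly decreasing for $\theta\ge\tau_0$, so $\hat G_n$ is supported in $[0,\tau_0]$. Every support point interior to $\Theta$ is a multiple zero of $F$. By Descartes' rule, $F$ has at most $M$ positive zeros. This proves (ii). $\square$

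**PROOF OF LEMMA 2.** Let $j(r)$ be the largest index attaining $W(r)$. It is nondecreasing in $r$. If $x\le j(\tau)$, log-concavity gives $W(r)=v_xr^x$ for some $0<r\le\tau$. If $j(\tau)<x\le M$, then (8) gives

$$v_x\tau^x\ge q(M)\tau^M\ge\frac{A(\tau)}{e(M+1)}\ge\frac{W(\tau)}{e(M+1)}.$$

Cauchy's estimate now proves the first part of (i). The second part follows from (9).

For (ii), take first the disc with center $0$ and radius $r_0=\min(\rho_0/\sqrt B,t_1)$. Since $r_0\le v_0/v_1$, $W$ is constant on it, and (13) is the maximum principle.

Next consider a disc on which $0<r'\le|z|\le r''$, and write $j'=j(r')$ and $j''=j(r'')$. On this disc,

$$v_{j'}|z|^{j'}\le W(|z|)\le v_{j'}|z|^{j'}(r''/r')^{j''-j'}.$$

The maximum principle for $\Phi(z)/z^{j'}$ therefore gives (13) whenever

$$(j''-j')\log(r''/r')\le\log L.\tag{19}$$

Let $h=\log L/\sqrt L$. Starting at $c=r_0/2$, take the disc with center $c$ and radius $r=\min(hc,\tau-c)$. Replace $c$ by $c+r/2$, and repeat while $c\le\tau_0$. By (3) and (9), this produces $O(\sqrt L)$ discs with $r=hc$, whose diameters have bounded overlap. They are followed by $O(\log L)$ discs whose radii halve at each step. The intervals $[c-r/2,c+r/2]$ cover $[r_0/2,\tau_0]$.

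For each of these discs put $\gamma=4(r/c)\{j(c+r)-j(c-r)\}$. Bounded overlap and the halving of the radii give $\sum\gamma\le ChM\le Cs_n$. Divide $[c-r/2,c+r/2]$ into $m=1+\lfloor\gamma/\log L\rfloor$ equal intervals, and give each a concentric disc of radius $r/m$. These discs lie in the original one and satisfy (19). Their total number is $O(\sqrt L)$. $\square$

**PROOF OF LEMMA 3.** We may assume $S\ne\mathbb R^{M+1}$. Let $\psi(\theta)$ be the projection of $\varphi(\theta)$ on $V(\pi_0^2)^\perp$.

Append the row $\varphi(\theta)$, $\theta\ge0$, to the matrix defining $V(\pi_0^2)$. All maximal minors are nonnegative by (11), because the new row passes an even number of rows to reach its ordered position. By the Schur complement and Cauchy–Binet formulas, $\langle\psi(\theta),\psi(\theta')\rangle$ is a sum of products of such minors divided by a Gram determinant. It is therefore nonnegative.

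Put $d\xi=n\|\psi\|A^{-1}dG'$, with total mass $|\xi|$, and put $\mathbf e=\psi/\|\psi\|$ where $\psi\neq0$. Since $0\le\langle \mathbf e(\theta),\mathbf e(\theta')\rangle\le1$,

$$\Big\|\int \mathbf e\,d\xi\Big\|^2\ge\iint\langle \mathbf e(\theta),\mathbf e(\theta')\rangle^2d\xi\,d\xi=\operatorname{tr}\Big[\Big(\int \mathbf e\mathbf e^{T}d\xi\Big)^2\Big]\ge\frac{|\xi|^2}{M+1}.$$

The vector $\int \mathbf e\,d\xi$ is the projection of $y(G')-y(G_0)$ on $V(\pi_0^2)^\perp$. Hence

$$|\xi|\le\sqrt{M+1}\,\|y(G')-y(G_0)\|.\tag{20}$$

Let $a\perp S$ be a unit vector, and let $\theta\in I_i$. The polynomial $\Phi_{a'}(z)=\Phi_a(z)\{r_i/(z-c_i)\}^p$ is divisible by $\pi_0^2$ and is bounded by $|\Phi_a|$ outside $D_i$. Lemma 2 gives $\|a'\|\le CL^{7/2}$. Consequently

$$|\langle a,\varphi(\theta)\rangle|\le2^{-p}|\langle a',\psi(\theta)\rangle|\le CL^{7/2}2^{-p}\|\psi(\theta)\|.$$

Integrate against $nA^{-1}dG'$ and use (20). $\square$

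**PROOF OF LEMMA 4.** The case $d=0$ is trivial. Fix $1\le d\le M$. Call a monic polynomial of degree $d$ *admissible* if its zeros lie in $(0,\tau_0]$ and it divides a member of $\mathcal F$.

*Step 1. The list.* Assign each zero of an admissible $\pi$ to the first $I_i$ that contains it, and factor $\pi=\prod_i\pi_i$ accordingly. Record $\deg\pi_i$ and the power sums

$$\sigma_{ij}=\sum_{\pi_i(t)=0}\{(t-c_i)/r_i\}^j,\qquad1\le j\le p,$$

each rounded down to a multiple of $2^{-p}$. Since $|\sigma_{ij}|\le d2^{-j}$, there are at most $L^{Cs_n}$ records, even when all $d$ are counted. For each record that occurs, choose an admissible $\tilde\pi$ with that record and a series $\tilde F=\sum_xw_xv_xz^x\in\mathcal F$ that it divides. List the pair $(V(\tilde\pi),w)$, where $w=(w_0,\ldots,w_M)$.

*Step 2. Moving the zeros.* Let $F_0=\sum_xa_xv_xz^x\in\mathcal F$ be divisible by an admissible $\pi$, and let $\tilde\pi$ represent its record. Outside $D_i$,

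$$\Big|\log\frac{\tilde\pi_i(z)}{\pi_i(z)}\Big|=\Big|\sum_{j\ge1}\frac{\sigma_{ij}-\tilde\sigma_{ij}}j\Big(\frac{r_i}{z-c_i}\Big)^j\Big|\le(p+2d)2^{-p}\le CL^{-14}.\tag{21}$$

If $\pi_i$ divides $\Phi$, then (13) gives $\|\Phi\cdot(\tilde\pi_i/\pi_i-1)\|_W\le CL^{-13}\|\Phi\|_W$. Replace the factors one at a time, and use $\|F_0\|_W\le CL^6$. The analytic function

$$\Delta=F_0\cdot(\tilde\pi/\pi-1)=\sum_x\delta_xv_xz^x$$

then satisfies $\|\Delta\|_W\le CL^{-6}$. Hence $|\delta_x|\le CL^{-5}$ for $x\le M$.

For $|z|\ge\tau$, write $\tilde\pi/\pi-1=\sum_{j\ge1}\gamma_jz^{-j}$. By (21), $|\gamma_j|\le CL^{-13}\tau^j$. For $x>M$ we have $\delta_xq(x)=\sum_j\gamma_jq(x+j)$, so (9) gives $|\delta_x|\le CL^{-12}$.

*Step 3. Removing the tail of $\Delta$.* Form the vectors $\Gamma_x$ for $\tilde\pi$. Choose $\mathcal J\subset\{0,\ldots,M\}$ of size $d$ to maximize the determinant in (11), and write $\Gamma_x=\sum_{j\in\mathcal J}c_{jx}\Gamma_j$. By Cramer's rule, $|c_{jx}|\le1$ for $x\le M$. By (11), for each fixed $j$ the numbers $c_{jx}$, $x>M$, have a common sign.

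Since $\tilde\pi$ divides $\tilde F$, we have $\sum_{x\le M}w_x\Gamma_x+\sum_{x>M}\Gamma_x=0$. Therefore

$$\sum_{x>M}|c_{jx}|=\Big|\sum_{x\le M}w_xc_{jx}\Big|\le CL^6.$$

Define $\delta'\in\mathbb R^{M+1}$ by $\delta'_j=\delta_j+\sum_{x>M}\delta_xc_{jx}$ for $j\in\mathcal J$, and $\delta'_j=\delta_j$ otherwise. Then $\|\delta'\|\le L^{-4}$, and $\tilde\pi$ divides $\Delta-\Phi_{\delta'}$. It also divides $F_0+\Delta$ and $\tilde F$. Hence it divides $F_0-\tilde F+\Phi_{\delta'}=\Phi_{a-w+\delta'}$, which means $a-w+\delta'\perp V(\tilde\pi)$. $\square$

**PROOF OF LEMMA 5.** The counts are distributed as independent Poisson variables conditioned to have sum $n$. The ratio of the two laws of $(N_x)_{x\ge1}$ is therefore at most

$$\frac{\max_jP\{\mathrm{Poisson}(\nu_0)=j\}}{P\{\mathrm{Poisson}(n)=n\}}\le\frac C{\sqrt{f(0)}}.$$

So we may take the counts to be independent.

Let $m=\dim U$. Multiply a basis matrix of $U$ by the inverse of its $m\times m$ submatrix of largest absolute determinant. The new basis has entries bounded by one and restricts to the identity on $m$ coordinates. Condition on the other coordinates of $Z$. The event then confines each of $m$ independent variables $Z_x$ to an interval of length $CL^{-3/2}$. Each has probability at most $C(L^{-3/2}+\nu_x^{-1/2})\le1/L$ of lying there. $\square$

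## 3. Hellinger loss and the likelihood ratio

Let $\Lambda_n=\sum_i\log\{\hat f_n(X_i)/f(X_i)\}$. In a regular model with $2k$ parameters, both $2\Lambda_n$ and $4nH^2$ would be approximately $\chi^2_{2k}$. To first order the NPMLE behaves in the same way, with two degrees of freedom for each support point.

**THEOREM 2.** *Suppose (3) and (7) hold, and put $\epsilon_n=L^{3/4}(\log L)^2+b_n$. Then, uniformly in $G$ for a given $B$,*

$$2nH^2(\hat f_n,f)=\hat k_n+O_P(\epsilon_n),\qquad\Lambda_n=\hat k_n+O_P(\epsilon_n).$$

**PROOF.** We use the following inequality [Talagrand (1996), Theorem 6.6]. A convex 1-Lipschitz function of independent variables bounded in absolute value by $K$ differs from its median by more than $t$ with probability at most $4\exp\{-t^2/(16K^2)\}$.

Take the counts to be independent Poisson, and put $Z'_x=Z_xI\{|Z_x|\le\log L\}$ for $x\in\mathcal R$. With probability tending to one, $Z'=Z$ on $\mathcal R$. Moreover $EZ'_x=o(1/L)$ and $\operatorname{Var}Z'_x=1+o(1/L)$. Hence, for $U\subset\mathbb R^{\mathcal R}$,

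$$E\|\Pi_U(Z'+w)\|^2\ge\dim U-o(1),\qquad E\|\Pi_UZ'\|^2=\dim U+o(1).$$

By Talagrand's inequality, the medians of these norms are within $C\log L$ of their root mean squares.

Take $t=C_2L^{1/4}(\log L)^2$ with $C_2$ large. Apply the union bound over the list in Lemma 4, and return to the original law by Lemma 5. With probability tending to one, every listed pair satisfies $\|\Pi_{V'}(Z+w)\|\ge\sqrt{\dim V'}-t$. Similarly $T=\|\Pi_{S'}Z\|\le\sqrt{\dim S}+t$, where $S$ is the subspace in (15) and $S'$ is its projection on $\mathbb R^{\mathcal R}$.

Write $\bar Y$ and $\bar Z$ for the restrictions to $\mathcal R$, and write $k=k_n(G)$. All dimensions are $O(L)$. So (16) and Theorem 1 give, with probability tending to one,

$$\|\bar Y\|^2\ge2k-C\epsilon_n,\qquad T^2\le2k+C\epsilon_n.\tag{22}$$

Put $\ell_x=N_x\log(\hat\nu_x/\nu_x)-\hat\nu_x+\nu_x$, so that $\Lambda_n=\sum_x\ell_x$. On $\Omega_n$, for $x\in\mathcal R$, Taylor expansion gives the following with errors $O(L^{-3})$:

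$$u_x=(Z_x-Y_x)Y_x,\qquad\ell_x=Z_xY_x-Y_x^2/2,\qquad(\sqrt{\hat\nu_x}-\sqrt{\nu_x})^2=Y_x^2/4.\tag{23}$$

Let $D=\sum_{x\notin\mathcal R}(\sqrt{\hat\nu_x}-\sqrt{\nu_x})^2$ and $D'=\sum_{x\notin\mathcal R}Z_x^2$. By Markov's inequality and the definition of $\Omega_n$, $D'=O_P(b_n)$. From (15), (18) and (23),

$$\|\bar Y\|^2+D/2\le\langle\bar Z,\bar Y\rangle+2D'+o(1),\qquad\langle\bar Z,\bar Y\rangle\le(T^2+\|\bar Y\|^2)/2+o(1).$$

Together with (22), these show that $D=O_P(\epsilon_n)$ and that both $\|\bar Y\|^2$ and $\langle\bar Z,\bar Y\rangle$ equal $2k+O_P(\epsilon_n)$. The first assertion follows from (23) and Theorem 1.

For the second, the inequalities $1-1/r\le\log r\le r-1$ give

$$u_x\le\ell_x\le N_x\log(N_x/\nu_x)-N_x+\nu_x\le Z_x^2.$$

By (18), $\sum_{x\notin\mathcal R}\ell_x$ therefore lies between $-\sum_{x\in\mathcal R}u_x=O_P(\epsilon_n)$ and $D'$. By (23), $\sum_{x\in\mathcal R}\ell_x=k+O_P(\epsilon_n)$. $\square$

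**COROLLARY 1.** *Suppose (3) and (5) hold, and $G$ is fixed and has a nonzero absolutely continuous part. Then $\hat k_n/k_n(G)$, $2nH^2(\hat f_n,f)/\hat k_n$ and $\Lambda_n/\hat k_n$ all tend to one in probability.*

**PROOF.** It suffices to show that $k=k_n(G)\ge L/(C\log L)$. Let $G_0$ attain (4). Let $Q$ be a polynomial of degree $k$ that vanishes on its atoms and whose coefficients have absolute sum one. The Remez inequality gives $\int Q^2A^{-1}dG\ge e^{-Ck}$. On the other hand, (3) gives

$$\int Q^2A^{-1}dG=\int Q^2A^{-1}d(G-G_0)\le\max_{x\le2k}\frac{|f(x)-f(x;G_0)|}{q(x)}\le n^{-1/2}e^{Ck\log(k+2)}.\qquad\square$$

## 4. Poisson mixtures with exponential tails

By Theorem 1, the first-order behavior of $\hat k_n$ is a deterministic approximation problem. We now solve it for a class that contains all gamma mixtures of Poisson laws. The Marchenko–Pastur law $\sigma$ has density $(2\pi)^{-1}\sqrt{(4-t)/t}$ on $(0,4)$.

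**THEOREM 3.** *Let $q(x)=1/x!$ and $\Theta=[0,\infty)$. Suppose $G$ has a density $g$ with $\theta^{-1}\log g(\theta)\to-\lambda$ as $\theta\to\infty$, where $0<\lambda<\infty$. Put*

$$\kappa=\frac1{4\operatorname{arsinh}\sqrt\lambda},\qquad c=\sqrt{\lambda(1+\lambda)}.$$

*Then each of $k_n(G)$, $\hat k_n$, $\Lambda_n$ and $2nH^2(\hat f_n,f)$, divided by $\log n$, tends to $\kappa$ in probability. If $\hat\theta_i$ are the support points of $\hat G_n$, then*

$$\frac1{\hat k_n}\sum_i\delta_{c\hat\theta_i/(\kappa\log n)}\to\sigma\quad\text{weakly, in probability}.$$

**REMARK.** For the standard exponential mixing density, $\hat k_n/\log n\to0.2836\ldots,$ whereas Simar's bound divided by $\log n$ tends to $1/(2\log2)=0.7213\ldots.$

The support points are located by the following lemma.

**LEMMA 6.** *Let $d\to\infty$, and let $\mu_d$ be finitely supported positive measures on the line. Suppose $\int Q^2d\mu_d=e^{o(d)}\int Q^2d\mu_0$, uniformly over nonzero real polynomials $Q$ of degree at most $d$, where $\mu_0$ is one of the two measures below. Then $\mu_d$ has more than $d$ atoms, and for every open interval $I$ the following hold.*

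(i) *If $d\mu_0=e^{-t}dt$ on $[0,\infty)$, at least $d\sigma(I)-o(d)$ atoms lie in $\{t:t/d\in I\}$.*

(ii) *If $\mu_0$ is Lebesgue measure on $[-1,1]$, at least $d\sigma_0(I)-o(d)$ atoms lie in $I$, where $\sigma_0$ is the arcsine law on $[-1,1]$.*

**PROOF.** There are more than $d$ atoms because no such $Q$ vanishes on all of them. Let $Q_d$ be the monic orthogonal polynomial of degree $d$ for $\mu_d$. Between consecutive zeros $t_1,t_2$ of $Q_d$ there is an atom, since

$$\int\frac{Q_d^2(t)}{(t-t_1)(t-t_2)}\,d\mu_d(t)=0.$$

So it suffices to find the limiting distribution of the zeros.

Among monic polynomials of degree $d$, $Q_d$ minimizes the $L^2(\mu_0)$ norm up to a factor $e^{o(d)}$. In case (i) the minimum is $d!$. Expanding in Laguerre polynomials and using $|L_j(t)|\le e^{t/2}$ for $t\ge0$, we obtain

$$\sup_{t\ge0}d^{-d}|Q_d(td)|e^{-td/2}\le e^{-d+o(d)}.$$

In case (ii), a Legendre expansion gives $\sup_{[-1,1]}|Q_d|\le2^{-d+o(d)}$.

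These bounds say that the monic polynomials $d^{-d}Q_d(td)$ and $Q_d(t)$ are asymptotically extremal, respectively, for the weight $e^{-t/2}$ on $[0,\infty)$ and the weight $1$ on $[-1,1]$. The zero distributions of asymptotically extremal polynomials converge to the equilibrium measure when its support is an interval [Saff and Totik (1997), Theorem III.4.2]. Here the equilibrium measures are $\sigma$ and $\sigma_0$. $\square$

**PROOF OF THEOREM 3.** Put $\alpha=\sqrt{1+\lambda}$ and $\varrho=\alpha-\sqrt\lambda$, so that $\kappa=1/\{4\log(1/\varrho)\}$. Comparison with gamma integrals gives $f(x)^{1/x}\to\alpha^{-2}$. Thus (7) holds and $b_n=o(L)$.

Define $d\mu=e^{(\lambda-c)\theta}dG$ and

$$w(\zeta)=1+\lambda-c\,\frac{1+\zeta}{1-\zeta}=\alpha\,\frac{\varrho-\zeta/\varrho}{1-\zeta}.$$

This Möbius map sends $|\zeta|\le\varrho$ onto $|w|\le\alpha$. On $|\zeta|\le\varrho^2$ it satisfies $|w|\le2\alpha\varrho/(1+\varrho^2)=1$.

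*Step 1. Approximation.* Let $\mu^{(k)}$ be the $k$-point Gauss quadrature of $\mu$, and put $dG_k=e^{(c-\lambda)\theta}d\mu^{(k)}$. For $0\le u<c$ we have $\int e^{u\theta}d\mu^{(k)}\le\int e^{u\theta}d\mu<\infty$, because $e^{u\theta}$ lies above its Hermite interpolant at the nodes. Hence

$$\Psi(\zeta)=\int e^{(w(\zeta)-1)\theta}d(G_k-G)=\int e^{-2c\theta\zeta/(1-\zeta)}d(\mu^{(k)}-\mu)$$

is analytic in the unit disc and bounded on each disc $|\zeta|\le r<1$, uniformly in $k$. It vanishes to order at least $2k$ at the origin.

Let $\varrho<\varrho_1<r$. The Schwarz lemma gives $|\Psi|=O((\varrho_1/r)^{2k})$ on $|\zeta|\le\varrho_1$. The image of this disc contains a disc $|w|\le\alpha_1$ with $\alpha_1>\alpha$. As a function of $w$, $\Psi$ has Taylor coefficients $f(x;G_k)-f(x)$. By Cauchy's estimate,

$$H^2(f(\cdot\,;G_k),f)\le O((\varrho_1/r)^{4k})\sum_x\frac{\alpha_1^{-2x}}{f(x)}=O((\varrho_1/r)^{4k}).$$

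Letting $\varrho_1/r\downarrow\varrho$ gives $\limsup k_n(G)/L\le\kappa$.

*Step 2. Comparison with the Laguerre weight.* We claim that, uniformly over $\deg Q\le d$,

$$\int Q^2d\mu=e^{o(d)}\int_0^\infty Q^2e^{-c\theta}d\theta.\tag{24}$$

Recall that $\sum_jL_j(t)\zeta^j=(1-\zeta)^{-1}e^{-t\zeta/(1-\zeta)}$. For fixed $r<1$ and $t_0\geq0$, Cauchy's estimate gives

$$|L_j(t)|\le C_{r,t_0}\,r^{-j}e^{tr/(1+r)},\qquad t\ge-t_0.$$

Expanding $Q$ in the polynomials $L_j(c\theta)$ bounds the left integral in (24) by $O(d\,r^{-2d})$ times the right one.

Conversely, choose $c'>c$ with $2c'r/(1+r)<c$. Choose $\theta_0$ so that $\mu$ has density at least $e^{-c'\theta}$ on $[\theta_0,\infty)$. Expanding $Q$ in the polynomials $L_j(c'(\theta-\theta_0))$ gives the reverse bound, again with a factor $O(d\,r^{-2d})$. Since $r<1$ is arbitrary, (24) follows.

*Step 3. The atoms of any good approximation.* Let $G'_n$ be finitely supported distributions with $nH^2\le4L^2$, where $H=H(f(\cdot\,;G_n'),f)$. Fix $0<\varepsilon<1$ and put $d=\lfloor(1-\varepsilon)\kappa L\rfloor$.

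Let $h_j(x)$ be the coefficient of $\zeta^j$ in $w(\zeta)^x/(1-\zeta)$. Since $E_\theta w^X=e^{(w-1)\theta}$,

$$E_\theta h_j(X)=\phi_j(\theta):=e^{(\lambda-c)\theta}L_j(2c\theta).$$

Cauchy's estimate on the circles of radii $\varrho$ and $\varrho^2$ gives $|h_j(x)|\le C\min(\varrho^{-j}\alpha^x,\varrho^{-2j})$. For $j\le2d$ we have $\varrho^{-2j}\le n^{1-\varepsilon}$. So $\sum_xh_j^2(x)f(x)$ and $\sup_x|h_j(x)|$ are both at most $n^{1-\varepsilon+o(1)}$. It follows that

$$\Big|\int\phi_j\,d(G_n'-G)\Big|\le2H\Big\{\sum_xh_j^2(x)f(x)\Big\}^{1/2}+H^2\sup_x|h_j(x)|\le n^{-\varepsilon/2+o(1)}.$$

If $\deg Q\le d$, then $Q^2e^{(\lambda-c)\theta}=\sum_{j\le2d}\beta_j\phi_j$, where

$$|\beta_j|=\Big|2c\int_0^\infty Q^2L_j(2c\theta)e^{-2c\theta}d\theta\Big|\le2c\int_0^\infty Q^2e^{-c\theta}d\theta.$$

Hence (24) remains true with $e^{(\lambda-c)\theta}dG_n'$ in place of $d\mu$. Apply Lemma 6(i) in the variable $t=c\theta$, and let $\varepsilon\downarrow0$. For every open interval $I$,

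$$\liminf_n\frac{\#\{\text{atoms }\theta\text{ of }G'_n:\ c\theta/(\kappa L)\in I\}}{\kappa L}\ge\sigma(I).\tag{25}$$

Taking $G_n'$ to attain (4), and using Step 1, we find $k_n(G)\sim\kappa L$. Theorems 1 and 2 give the other three limits. By Lemma 1(i), (25) applies to every sequence of realizations of $\hat G_n$ on $\Omega_n$. Since $\hat k_n/(\kappa L)\to1$ in probability, weak convergence follows. $\square$

## 5. The case of compact support

Suppose now that $G$ is concentrated on $[\theta_1,\theta_2]\subset[0,R)$ and has a density that is positive almost everywhere on this interval.

If $R<\infty$, put $r=\sqrt{\theta_2R}$ and $\eta=r(\theta_2-\theta_1)/(r^2-\theta_1\theta_2)$. The disc $|z|<r$, slit along $[\theta_1,\theta_2]$, is conformally equivalent to an annulus $1<|\zeta|<1/\varrho$. By Grötzsch's formula [Lehto and Virtanen (1973), Chapter II],

$$\log\frac1\varrho=\frac{\pi K(\sqrt{1-\eta^2})}{2K(\eta)},\qquad K(\eta)=\int_0^{\pi/2}\frac{du}{\sqrt{1-\eta^2\sin^2u}}.$$

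Choose the conformal map $\zeta(z)$ to be symmetric about the real axis and positive on $(\theta_2,r)$. Then $J=(\zeta+1/\zeta)/2$ extends across the slit. It maps the disc conformally onto the interior of the ellipse with foci $\pm1$ and sum of semiaxes $1/\varrho$, and it maps $[\theta_1,\theta_2]$ increasingly onto $[-1,1]$. Put $k_n^*=L/\{4\log(1/\varrho)\}$.

If $R=\infty$, let $J$ be the increasing affine map of $[\theta_1,\theta_2]$ onto $[-1,1]$, and put $k_n^*=\frac12\max\{x:q(x)\ge1/n\}$.

**THEOREM 4.** *Suppose (3) holds and $G$ is as above. Then each of $k_n(G)$, $\hat k_n$, $\Lambda_n$ and $2nH^2(\hat f_n,f)$, divided by $k_n^*$, tends to one in probability. The empirical distribution of the support points of $\hat G_n$ converges weakly, in probability, to the image of the arcsine law under $J^{-1}$.*

**REMARK.** For the Poisson family, $k_n^*\sim\log n/(2\log\log n)$, and Simar's bound is asymptotically attained. For the negative binomial families covered by (3), $k_n^*=K(\eta)\log n/\{2\pi K(\sqrt{1-\eta^2})\}$, whatever the index.

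**PROOF.** Let $\mu$ be the image of $A^{-1}dG$ under $J$. Its density is positive almost everywhere on $[-1,1]$. By the Remez inequality, uniformly over $\deg Q\le d$,

$$\int Q^2d\mu=e^{o(d)}\sup_{[-1,1]}Q^2,\tag{26}$$

and the same is true of Lebesgue measure. Let $G_k$ be the measure on $[\theta_1,\theta_2]$ such that $J$ maps $A^{-1}dG_k$ to the $k$-point Gauss quadrature of $\mu$. Let $G_n'$ be finitely supported distributions with $nH^2(f(\cdot\,;G_n'),f)\le4L^2$. Fix $0<\varepsilon<1$, and put $k=\lceil(1+\varepsilon)k_n^*\rceil$ and $d=\lfloor(1-\varepsilon)k_n^*\rfloor$. We shall prove two statements.

(a) $nH^2(f(\cdot\,;G_k),f)\to0$.

(b) The image $\mu'$ under $J$ of a suitable restriction of $A^{-1}dG_n'$ satisfies $|\int Q^2d(\mu'-\mu)|\le n^{-\varepsilon/2+o(1)}$ whenever $\deg Q\le d$ and $\sup_{[-1,1]}|Q|=1$.

Statement (a) gives $\limsup k_n(G)/k_n^*\le1$. By (b), (26) and Lemma 6(ii), the analogue of (25) holds, with the points $J(\theta)$, the normalization $k_n^*$ and the law $\sigma_0$. The theorem then follows from Corollary 1, as at the end of Section 4.

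*Step 1. Finite $R$.* Here $q(x)^{1/x}\to1/R$ and $f(x)^{1/x}\to\theta_2/R$. The function $(J^{-1})^x$ is bounded by $r^x$ in the ellipse. By Bernstein's approximation theorem, it is within $O(r^x\varrho^{2k})$ of a polynomial of degree less than $2k$ on $[-1,1]$. Hence

$$|f(x;G_k)-f(x)|=O(q(x)r^x\varrho^{2k})=O(\varrho^{2k})\sqrt{f(x)}\,e^{o(x)}.$$

For a large constant $C_3$, the cells $x>C_3L$ have total mass $o(1/n)$ under both mixtures. The remaining cells contribute at most $\varrho^{4k}n^{o(1)}$ to $H^2$. This proves (a).

For (b), put $m=\lceil L/\log(R/\theta_2)\rceil$. By (10),

$$\Big|\int(\theta/r)^xA^{-1}d(G_n'-G)\Big|\le n^{-1/2+o(1)},\qquad0\le x\le m.\tag{27}$$

Since $(\theta_2/r)^m\le n^{-1/2}$, it follows that $\int(\theta/r)^mA^{-1}d(G_n'+G)\le n^{-1/2+o(1)}$.

By the Bernstein–Walsh inequality, $\Psi=Q(J)^2$ is bounded by $\varrho^{-2d}\le n^{(1-\varepsilon)/2}$ on $|z|<r$. Let $\Psi_m$ be its Taylor polynomial of degree $m-1$, and put $r'=r(1-1/m)$. Cauchy's estimate gives

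$$|\Psi(\theta)-\Psi_m(\theta)|\le m\varrho^{-2d}(\theta/r)^m\quad(0\le\theta\le r'),\qquad|\Psi_m(\theta)|\le4m\varrho^{-2d}(\theta/r)^m\quad(\theta>r').$$

Applying (27) to the terms of $\Psi_m$ proves (b), with the restriction to $[0,r']$.

*Step 2. Infinite $R$.* Put $m=2k_n^*$. Since $\rho_x\to\infty$, we have $m=o(L)$. Log-concavity gives $q(x)\le q(0)\{nq(0)\}^{-x/(m+1)}$ for $x>m$. Thus $\sum_{x\ge2k}q(x)\theta_2^x=o(1/n)$. As $f(x;G_k)=f(x)$ for $x<2k$, (a) follows.

For $x\le2d$, log-concavity gives $nq(x)\ge n^{\varepsilon-o(1)}$. Also $\nu_x\le n^{1+o(1)}q(x)$. By (10),

$$\Big|\int\theta^xA^{-1}d(G_n'-G)\Big|\le\frac{CL^2\sqrt{\nu_x\vee1}}{nq(x)}\le n^{-\varepsilon/2+o(1)}.$$

The coefficients of $Q(J(\theta))^2$ are at most $e^{O(d)}=n^{o(1)}$ in absolute value. This proves (b), with no restriction. $\square$

## References

BALABDAOUI, F., BESDZIEK, H. and WANG, Y. (2025). Parametric convergence rate of some nonparametric estimators in mixtures of power series distributions. arXiv:2508.00163.

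COMTE, F. and GENON-CATALOT, V. (2015). Adaptive Laguerre density estimation for mixed Poisson models. *Electron. J. Statist.* **9** 1113–1149.

HAN, F., MIAO, Z. and SHEN, Y. (2023). Nonparametric mixture MLEs under Gaussian-smoothed optimal transport distance. *IEEE Trans. Inform. Theory* **69**. arXiv:2112.02421.

HAN, Y., MARTÍNEZ LEÓN, U. and QIAN, J. (2026). Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2612.29396.

HAN, Y., SHEN, Y. and WU, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.

JANA, S., POLYANSKIY, Y. and WU, Y. (2022). Optimal empirical Bayes estimation for the Poisson model via minimum-distance methods. arXiv:2209.01328.

JIANG, H. (2026). Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures. arXiv:2610.01088.

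KARLIN, S. and STUDDEN, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, New York.

KIEFER, J. and WOLFOWITZ, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27** 887–906.

LEHTO, O. and VIRTANEN, K. I. (1973). *Quasiconformal Mappings in the Plane*, 2nd ed. Springer, Berlin.

LINDSAY, B. G. (1983a). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* **11** 86–94.

LINDSAY, B. G. (1983b). The geometry of mixture likelihoods, part II: the exponential family. *Ann. Statist.* **11** 783–792.

MA, Y., WU, Y. and YANG, P. (2025). On the best approximation by finite Gaussian mixtures. *IEEE Trans. Inform. Theory* **71**.

MIAO, Z., KONG, W., VINAYAK, R. K., SUN, W. and HAN, F. (2021). Fisher–Pitman permutation tests based on nonparametric Poisson mixtures with application to single cell genomics. arXiv:2106.03022.

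ODLYZKO, A. M. (1988). On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A* **47** 124–133.

POLYANSKIY, Y. and WU, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

RUDELSON, M. and VERSHYNIN, R. (2008). The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* **218** 600–633.

SAFF, E. B. and TOTIK, V. (1997). *Logarithmic Potentials with External Fields*. Springer, Berlin.

SIMAR, L. (1976). Maximum likelihood estimation of a compound Poisson process. *Ann. Statist.* **4** 1200–1209.

TALAGRAND, M. (1996). A new look at independence. *Ann. Probab.* **24** 1–34.

WU, Y. and YANG, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.

ZHANG, C.-H. (1995). On estimating mixing densities in discrete exponential family models. *Ann. Statist.* **23** 929–945.

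ZHANG, Y. and VOLGUSHEV, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
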